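# RANDOM SIGNS REDUCE AFFINE RANK MINIMIZATION TO ROWS AND COLUMNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A structurally random operator flips the signs of the entries of a real $m\times n$ matrix at random and then applies a linear map $\Phi$. This paper determines, up to logarithmic factors, which fixed maps $\Phi$ give such an operator uniform low-rank recovery. Matrices supported on $r$ rows and columns have rank at most $r$ whatever their signs, so $\Phi$ must handle them. We show that they are essentially the only obstruction. Let $L=\log(m+n)$. For every $\Phi$, with high probability, the rank up to which nuclear norm minimization is uniformly stable agrees within a factor $\mathcal O(L^6)$ with a sign-free parameter of $\ker\Phi$. No isometry assumption is needed. If $\Phi$ is nearly isometric on matrices supported on $CrL^3$ rows and columns, the randomized operator is nearly isometric at rank $r$ with high probability. For injectivity, $CrL$ rows and columns suffice, and this order is optimal for bounded $r$. Consequently, any matrix that permits stable sparse recovery lifts to a low-rank sensing operator. For square matrices and the Walsh–Hadamard transform, the random downsampler can be replaced by an explicit one with $\mathcal O(r^2n\log^8n)$ samples.

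***Index Terms***— Rank minimization, nuclear norm, structurally random transforms, term rank, noncommutative Khintchine inequality

## 1. INTRODUCTION

Given a linear map $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^M$ and observations $b$, affine rank minimization is the problem

$$\min\ \operatorname{rank}(X)\qquad\text{s.t.}\qquad \mathcal A(X)=b.\tag{1}$$

Its standard convex relaxation uses the sum of the singular values:

$$\min\ \|X\|_*\qquad\text{s.t.}\qquad \mathcal A(X)=b.\tag{2}$$

Recht, Fazel and Parrilo [2] showed that (2) solves (1) when $\mathcal A$ is nearly isometric on low-rank matrices. Do, Chen, Nguyen, Gan and Tran [1] proposed the fast structurally random matrix (SRM)

$$\sqrt{mn/M}\;\mathbf{DFR},\tag{3}$$

which acts on $\operatorname{vec}(X)$ through three factors:

- $\mathbf R$, the local randomizer, applies independent random signs;
- $\mathbf F$ is an orthogonal transform with small entries;
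- $\mathbf D$ retains a random set of coefficients.

They state a recovery guarantee for rank $r$ with $M$ of order $r(m+n)\log^3mn$.

We ask how much of this is due to the local randomizer alone. *Which fixed maps $\Phi$ can take the place of $\mathbf{DF}$?*

The closest general result is the theorem of Krahmer and Ward [3], extended to arbitrary sets in [5]. It shows that $\Phi$ works if it has the restricted isometry property (RIP) on all vectors with $Cr(m+n)$ nonzero entries. See [4] for Fourier measurements of low-rank matrices and [6] for recent fast constructions. This condition is far from necessary. Some of the maps below have only polylogarithmically many nonzero entries in a kernel vector.

In this paper we give conditions that are necessary and, up to logarithms, sufficient. They involve only the rows and columns of a matrix. The main result concerns stable recovery by (2) and applies to every linear map. It can be read as a counterpart, for whole subspaces, of the noncommutative Khintchine inequality [7], which treats one matrix at a time. Two further theorems cover the RIP and uniqueness in (1). We are not aware of earlier characterizations of any of these three properties.

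## 2. OPERATOR DESCRIPTION

Throughout, $m,n\ge2$, $L=\log(m+n)$, and $C,c$ are positive absolute constants. Let $R$ be an $m\times n$ matrix of independent uniform signs, and let $\circ$ denote the entrywise product. For a fixed linear map $\Phi$, put

$$\mathcal A(X)=\Phi(R\circ X),\qquad K=\ker\Phi,\qquad\text{so that}\quad \ker\mathcal A=R\circ K.$$

A random $\Phi$ independent of $R$, as in (3), is covered by conditioning.

A *line* is a row or a column, and $Y_\nu$ is the restriction of $Y$ to the line $\nu$. A *cross* is a set of lines, identified with the entries that they cover. For a set $S$ of entries, $Y_S$ equals $Y$ on $S$ and zero elsewhere. The *term rank* of $Y$ is the least number of lines covering its support. Inequalities between matrices are entrywise.

The convex counterpart of term rank, and its dual norm, are

$$\|Y\|_\times=\min_{Y=A+B}\Big(\sum_{\text{rows }\nu}\|A_\nu\|+\sum_{\text{columns }\nu}\|B_\nu\|\Big),\qquad \|Y\|_\circ=\max_\nu\|Y_\nu\|.$$

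Following the width formulation of compressed sensing [10], define for a nonzero subspace $K$

$$\kappa_\times(K)=\min_{0\ne Y\in K}\frac{\|Y\|_\times^2}{\|Y\|_F^2},\qquad \kappa_*(K)=\min_{0\ne Y\in K}\frac{\|Y\|_*^2}{\|Y\|_F^2}.$$

Let $\delta_r(\mathcal A)$ be the maximum of $|\|\mathcal A(X)\|^2-1|$ over matrices of rank at most $r$ with $\|X\|_F=1$. Define $\delta_s^\times(\Phi)$ in the same way over matrices of term rank at most $s$.

**Proposition 2.1.** *For every sign matrix $R$, the rank of $R\circ Y$ is at most the term rank of $Y$, and $\|R\circ Y\|_*\le\|Y\|_\times$. Hence $\delta_r(\mathcal A)\ge\delta_r^\times(\Phi)$ and $\kappa_*(R\circ K)\le\kappa_\times(K)$.*

*Proof.* A matrix supported on one line has rank at most one, so its nuclear and Frobenius norms agree. Sign changes preserve its support and Frobenius norm. Now sum over lines. □

The sign-free quantities are easy to control. Let $m\le n$, and partition the entries into $n$ *diagonals* of length $m$, each meeting every line at most once. The sets $\{(i,i+\ell \bmod n)\}_{i\le m}$ are an example. Write $y_\ell$ for the diagonals of $Y$. For an $M_0\times m$ matrix $Q$, let $\Phi_Q(Y)=(Qy_1,\dots,Qy_n)$.

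**Proposition 2.2.** *If $\|x\|_1^2\ge\kappa\|x\|^2$ on $\ker Q\neq\{0\}$, then $\kappa_\times(\ker\Phi_Q)\ge\kappa$. Moreover, $\delta_s^\times(\Phi_Q)$ is at most the restricted isometry constant of $Q$ on $s$-sparse vectors.*

*Proof.* For $Y\in\ker\Phi_Q$, let $W$ have diagonals $\|y_\ell\|\operatorname{sign}(y_\ell)$. Then $\|W\|_\circ\le\|Y\|_F$, while $\langle W,Y\rangle=\sum_\ell\|y_\ell\|\,\|y_\ell\|_1\ge\sqrt\kappa\,\|Y\|_F^2$. The second claim holds because $s$ lines meet each diagonal in at most $s$ entries. □

This gives the following method, with $M=nM_0$ measurements.

**Step 1** Flip the signs of the entries of $X$ at random.

**Step 2** Apply the same sparse-recovery matrix $Q$ to each diagonal.

**Step 3** Reconstruct by solving (2).

Measurements along diagonals appear in the algebraic codes of Roth [8] and of Forbes and Shpilka [9]. Here the decoder is convex and stable.

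## 3. THEORETICAL ANALYSIS

Our main result reverses the last inequality of Proposition 2.1.

**Theorem 3.1.** *Let $K\subset\mathbb R^{m\times n}$ be any nonzero subspace and let $\kappa=\kappa_\times(K)$. With probability at least $1-(m+n)^{-c\kappa}$,*

$$\frac{\kappa}{CL^6}\le\kappa_*(R\circ K)\le\kappa.\tag{4}$$

For one fixed $Y$, it is known that $\mathbb E\|R\circ Y\|_*\asymp\|Y\|_\times$ [7]. In (4) the matrix is chosen after the signs are seen, from a space whose dimension may be close to $mn$. A union bound over $K$ is therefore unavailable.

We use three classical facts [11, 12].

- **(F1) Talagrand's inequality.** If $f$ is convex and $\sigma$-Lipschitz, then $P(|f(R)-\mathbb Ef(R)|>u\sigma)\le Ce^{-cu^2}$.
- **(F2) Contraction and Kahane's inequality.** If $N$ is a seminorm, so is $\psi(Z)=\mathbb EN(R\circ Z)$. It satisfies $\psi(Z)\le\psi(Z')$ when $|Z|\le|Z'|$, and $\mathbb EN(R\circ Z)^2\le C\psi(Z)^2$.
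- **(F3) Grothendieck's inequality.** If the vectors $u_i,v_j$ have norm at most one, there are jointly distributed signs $\xi_i,\zeta_j$ with $\langle u_i,v_j\rangle=2\,\mathbb E\xi_i\zeta_j$.

*Proof of Theorem 3.1.* We first approximate matrices of small nuclear norm entrywise. The argument is a weighted form of Maurey's sampling method. For unweighted sketches of inner products, see [13]. Below, $i$ always denotes a row and $j$ a column when they index weights or entries.

**Lemma 3.1.** *To each $X$ with $\|X\|_*\le1$ one can assign line weights $p_\nu\in(0,1]$ and matrices $X^0,X^1,\dots$ such that, with $\lambda_{ij}=\max(p_i,p_j)$:*

1. *$\sum_\nu p_\nu^2\le12$ and $|X_{ij}|\le p_ip_j$;*
2. *$|X-X^k|\le2^{-k}\lambda$, and $X^k_{ij}=0$ unless $p_i,p_j>2^{-k}$;*
3. *as $X$ varies, its level-$k$ record takes at most $\exp(CL4^k)$ values. This record consists of the lines with $p_\nu>2^{-k}$, their weights, and $X^0,\dots,X^k$.*

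*Proof.* The singular value decomposition gives $X_{ij}=\langle u_i,v_j\rangle$ with $\sum\|u_i\|^2\le1$ and $\sum\|v_j\|^2\le1$. Let $p_i$ be the least power of two that is at least $\max(\|u_i\|,(m+n)^{-1/2})$. Define the column weights likewise. This gives the first property.

By (F3), $X_{ij}=2p_ip_j\,\mathbb E\xi_i\zeta_j$. Take independent copies of $(\xi,\zeta)$. For each line with $p_\nu>2^{-k}$, keep its first $q_\nu=\lceil32L4^kp_\nu^2\rceil$ signs. If both lines of an entry are kept, let $X^k_{ij}$ be $2p_ip_j$ times the average of the first $\min(q_i,q_j)$ products.

By Hoeffding's inequality, the error in this entry exceeds $2^{-k}\lambda_{ij}$ with probability at most $2e^{-4L}$. Hence some outcome works for all such entries. Every other entry satisfies $|X_{ij}|\le p_ip_j\le2^{-k}\lambda_{ij}$, and we set $X^k_{ij}=0$ there.

At most $12\cdot4^k$ lines are kept. Their names, weights and signs take $\mathcal O(L4^k)$ bits. The coarser levels add a geometric series. □

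The weights are useful because $|Z|\le t\lambda$ implies

$$\|Y\circ Z\|_F^2\le t^2\sum_\nu p_\nu^2\|Y_\nu\|^2\le12t^2\|Y\|_\circ^2.\tag{5}$$

Next, put $k_1=\lceil2\log_2(m+n)\rceil$, so that $2^{-k_1}mn\le1$. Fix an integer $0\le k_0\le k_1$ and a cross $H$. Let $\mathcal Y$ be a compact symmetric convex set of matrices satisfying $Y_H=0$ and $\|Y\|_\circ\le1$. Define

$$N(Z)=\max_{Y\in\mathcal Y}\langle Y,Z\rangle,\qquad\psi(Z)=\mathbb EN(R\circ Z).$$

Note that $N(Z)\le\sum_e|Z_e|$, where $e$ runs over entries.

Call $X$ *admissible* if $\|X\|_*\le1$ and $H$ contains every line with $p_\nu>2^{-k_0}$. For such $X$ and $k\in\mathbb Z$, set

$$\Gamma_k=2^{-k}\lambda\cdot\mathbf 1\{e\notin H:\ |X_e|>2^{-k}\lambda_e\},\qquad\phi(X)=\max_k\psi(\Gamma_k).$$

Then $\Gamma_k=0$ for $k\le k_0$, and $\psi(\Gamma_k)\le2^{-k}mn$. Also,

$$\Gamma_k\le|X_{H^c}|\le\sum_{l}\Gamma_l.\tag{6}$$

The next proposition compares the actual signs with fresh ones, uniformly in $X$.

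**Proposition 3.1.** *With probability at least $1-\exp(-30L4^{k_0})$, every admissible $X$ satisfies*

$$\tfrac38\phi(X)-CL^{3/2}\le N(R\circ X)\le CL\,\phi(X)+CL^{3/2}.\tag{7}$$

*Proof.* Each probabilistic estimate below concerns a convex function of the signs. That function is determined by a record of some level $l\in[k_0,k_1]$ and an index $k\le k_1$. By (5) it is $C2^{-l}$-Lipschitz, in some cases after conditioning on part of the signs. Apply (F1) with $u=C\sqrt L\,2^l$ and take a union bound using Lemma 3.1. With the stated probability, all these functions lie within $C\sqrt L$ of their (conditional) means. We work on that event.

*Upper bound.* Let $Z^l$ be $X^l$ restricted to the entries outside $H$ where $|X^l|>2^{1-l}\lambda$. The level-$l$ record determines $Z^l$, because it contains $\lambda_e$ whenever $X^l_e\neq0$.

We have $|X_{H^c}-Z^l|\le3\cdot2^{-l}\lambda$, and $Z^l$ is supported within the support of $\Gamma_l$. Hence $Z^{k_0}=0$ and $|Z^l-Z^{l-1}|\le9\Gamma_l$. By (F2),

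$$N(R\circ X)\le3+\sum_{l=k_0+1}^{k_1}\big(9\psi(\Gamma_l)+C\sqrt L\big).$$

*Lower bound.* Let $k$ attain $\phi=\phi(X)$. We may assume $k_0<k\le k_1-5$, since otherwise $\phi\le C$. Put $t=2^{-k}$ and $Z=X^{k+5}$. The record of level $k+5$ determines the sets

$$S=\{e\notin H:|Z_e|>\tfrac34t\lambda_e\},\qquad S'=\{e\in S:|Z_e|\le5t\lambda_e\}.$$

Since $|X-Z|\le t\lambda/32$,

$$\Gamma_k\le t\lambda_{S'}+\tfrac14\Gamma_{k-2},\qquad t\lambda_S\le2\Gamma_{k+1}.$$

The maximality of $k$ then gives $\psi(t\lambda_{S'})\ge\frac34\phi$, and

$$\psi(Z_{S'})\ge\tfrac9{16}\phi,\qquad\psi(t\lambda_S)\le2\phi.\tag{8}$$

Condition on the signs outside $S'$. By symmetry and the triangle inequality, the conditional mean of $N(R\circ Z_S)$ is at least $\psi(Z_{S'})$. Therefore

$$N(R\circ Z_S)\ge\tfrac9{16}\phi-C\sqrt L.\tag{9}$$

Choose $Y\in\mathcal Y$ attaining $N(R\circ Z_S)$, as a function of $R\circ Z_S$ only. We show that the rest of $X$ cannot cancel (9).

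For $k+6\le l\le k_1$, let $\Delta^l=X^l-X^{l-1}$, so $|\Delta^l|\le3\cdot2^{-l}\lambda$. On $S$, the second bound in (8) yields

$$\sum_lN(R\circ\Delta^l_S)\le\tfrac3{32}\psi(t\lambda_S)+CL^{3/2}\le\tfrac3{16}\phi+CL^{3/2}.\tag{10}$$

For a fixed record, $Y$ is independent of the signs outside $S$. Thus $\langle Y,R\circ Z_{S^c}\rangle$ and $\langle Y,R\circ\Delta^l_{S^c}\rangle$ have conditional mean zero. They have the required Lipschitz constants because $Y_H=0$ and $|Z|\le t\lambda$ outside $S\cup H$. Each is therefore at most $C\sqrt L$ in absolute value.

Finally, $|\langle Y,R\circ(X-X^{k_1})\rangle|\le1$. Together with (9) and (10), this gives $\langle Y,R\circ X\rangle\ge\frac38\phi-CL^{3/2}$. □

We now bring in $K$. Assume $\kappa\ge64$, since otherwise the lower bound in (4) follows from $\kappa_*\ge1$. For a cross $H$ of at most $\kappa/4$ lines, consider

$$\mathcal Y=\{Y\in K^\perp:Y_H=0,\ \|Y\|_\circ\le1\},$$
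$$\mathcal Y'=\{Y_{H^c}:Y\in K^\perp,\ \|Y_H\|_F\le\sqrt\kappa,\ \|Y_{H^c}\|_\circ\le1\}.$$

Write $N,\psi,\phi$ and $N',\psi',\phi'$ for the associated quantities.

**Proposition 3.2.** *(a) For every matrix $Z$ there is a matrix $W(Z)$, vanishing on $H$, with $Z-W(Z)\in K^\perp$ and $\|W(Z)\|_\circ\le2\|Z\|_F/\sqrt\kappa$.*

*(b) If $Z_H=0$, then*

$$\|Z\|_F^2\le C\sqrt L\,\big(\|Z\|_\circ+\|Z\|_F/\sqrt\kappa\big)\,\psi(Z),\tag{11}$$
$$\psi'(Z)\le C\sqrt L\,\psi(Z)+2\|Z\|_F.\tag{12}$$

*Proof.* (a) For $y\in K$, Cauchy–Schwarz gives $\|y_H\|_\times\le\frac12\sqrt\kappa\,\|y\|_F$. Hence $\|y\|_F\le2\|y_{H^c}\|_\times/\sqrt\kappa$. The functional $y_{H^c}\mapsto\langle Z,y\rangle$ is therefore well defined, with norm at most $2\|Z\|_F/\sqrt\kappa$. Extend it by Hahn–Banach and discard its entries on $H$.

(b) Suppose that matrices $G^e\in K^\perp$, indexed by $e\notin H$, vanish on $H$ and satisfy $\sum_e\|G^e_\nu\|^2\le\sigma^2$ for every line $\nu$. Put $G=\sum_eR_eG^e$. Each $\|G_\nu\|$ has mean and Lipschitz constant at most $\sigma$, so (F1) gives $\mathbb E\|G\|_\circ^2\le C\sigma^2L$. By Cauchy–Schwarz and (F2),

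$$\sum_eZ_eG^e_e=\mathbb E\langle G,R\circ Z\rangle\le\mathbb E\big[\|G\|_\circ N(R\circ Z)\big]\le C\sigma\sqrt L\,\psi(Z).\tag{13}$$

For (11), take $G^e=Z_e(E_e-W(E_e))$, where $E_e$ is the matrix unit. Then $\sigma=\|Z\|_\circ+2\|Z\|_F/\sqrt\kappa$ is allowed, and the left side of (13) is at least $\|Z\|_F^2/2$.

For (12), we use the Rademacher projection, as in the theory of $K$-convexity. Let $Y(R)\in K^\perp$ satisfy the constraints defining $\mathcal Y'$ and attain $N'(R\circ Z)$. Put $Y^e=\mathbb E[R_eY(R)]\in K^\perp$, so that $\psi'(Z)=\sum_eZ_eY^e_e$. Bessel's inequality gives

$$\sum_e\|Y^e_H\|_F^2\le\kappa,\qquad\sum_e\|(Y^e_{H^c})_\nu\|^2\le1.$$

Take $G^e=Y^e_{H^c}+W(Y^e_H)$, which lies in $K^\perp$ by (a). Since $\sum_e\|W(Y^e_H)\|_\circ^2\le4$, we may use $\sigma=3$. The left side of (13) is then at least $\psi'(Z)-2\|Z\|_F$. □

To finish, choose $h=4^{k_0}\in(\kappa/256,\kappa/64]$. There are at most $e^{28Lh}$ crosses with at most $14h\le\kappa/4$ lines. With probability at least $1-(m+n)^{-h}$, (7) holds for both $\mathcal Y$ and $\mathcal Y'$ for all these crosses.

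Let $y=R\circ X\in K$ with $\|X\|_*=1$. Let $H$ consist of the lines with $p_\nu>2^{-k_0}$ and the lines with $\|X_\nu\|^2>\|X\|_F^2/h$. There are at most $12h+2h$ of them. Thus $X$ is admissible, and $\|X_{H^c}\|_\circ\le16\|X\|_F/\sqrt\kappa$.

Since $N(y)=0$, the lower bound in (7) gives $\phi(X)\le CL^{3/2}$. By (6), $\psi(X_{H^c})\le k_1\phi(X)+1\le CL^{5/2}$. Now (11) gives

$$\|X_{H^c}\|_F^2\le CL^3\|X\|_F/\sqrt\kappa.\tag{14}$$

Next, $\|\Gamma_k\|_F\le1$, so (12) gives $\phi'(X)\le CL^2$. The upper bound in (7) then gives $N'(y)\le CL^3$. If $y_H\ne0$, put $Z=\frac12\sqrt\kappa\,y_H/\|y_H\|_F$. By Proposition 3.2(a), $W(Z)\in\mathcal Y'$, and so

$$\tfrac12\sqrt\kappa\,\|X_H\|_F=\langle Z,y\rangle=\langle W(Z),y\rangle\le CL^3.\tag{15}$$

Together, (14) and (15) yield $\|X\|_F\le CL^3/\sqrt\kappa$. This is the lower bound in (4). The upper bound is Proposition 2.1. □

Let $X_{[r]}$ be a best rank-$r$ approximation of $X$.

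**Corollary 3.1.** *If $\kappa_\times(K)\ge CrL^6$, then with the probability in Theorem 3.1, for all $X$, every solution $\hat X$ of (2) with $b=\mathcal A(X)$ obeys*

$$\|\hat X-X\|_F\le\|X-X_{[r]}\|_*/\sqrt r.\tag{16}$$

*Conversely, suppose that some sign matrix and some decoder achieve (16) for all $X$, up to a factor $C_0$. Then $\kappa_\times(K)\ge r/C_0^2$.*

*Proof.* Theorem 3.1 gives $\kappa_*(R\circ K)\ge16r$, and we follow the usual argument [14]. The error $E=\hat X-X$ satisfies $\|E_{[r]}\|_*\le\sqrt r\|E\|_F\le\|E\|_*/4$. From $\|X\|_*\ge\|X+E\|_*\ge\sum_i|\sigma_i(X)-\sigma_i(E)|$ we obtain

$$\|E\|_*\le2\|X-X_{[r]}\|_*+2\|E_{[r]}\|_*.$$

This proves (16). For the converse, the decoder must map $0$ to $0$. Hence $\|X\|_F\le C_0\|X\|_*/\sqrt r$ on $\ker\mathcal A$, and Proposition 2.1 applies. □

When $\Phi$ is nearly isometric on crosses, fewer logarithms are lost.

**Theorem 3.2.** *Let $s\ge CrL^3$ and $\delta^\times_s(\Phi)\le1$. With probability at least $1-(m+n)^{-s}$,*

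$$\delta_r(\mathcal A)\le C\delta_s^\times(\Phi)+C\sqrt{rL^3/s}.$$

*Proof.* We use the following consequence of [15, Theorem 3.1]. Suppose that the matrices in a set $\mathcal M$ have Frobenius norm at most $1$ and operator norm at most $\rho$. Suppose also that $\rho$ and the Dudley entropy integral of $\mathcal M$ in operator norm are at most $\gamma\le1$. Then for a random sign vector $\epsilon$ and $u\ge1$,

$$P\Big(\sup_{A\in\mathcal M}\big|\|A\epsilon\|^2-\|A\|_F^2\big|>Cu\gamma\Big)\le2e^{-u\gamma^2/\rho^2}.\tag{17}$$

Write $\delta=\delta_s^\times(\Phi)$. We may assume $\delta>0$ and $s<\min(m,n)$, as the claim is otherwise immediate. Choose $h=4^{k_0}\in(s/52,s/13]$.

For $X$ of rank at most $r$ with $\|X\|_F=1$, apply Lemma 3.1 to $X/\sqrt r$. Let $H$ consist of the at most $12h$ lines with $p_\nu^2>1/h$. Fix $H$, and consider all $X$ that produce it.

Let $\Psi$ be a fixed map with $\|\Psi(Z)\|\le\|Z\|_F$ on matrices of term rank at most $h$. For a unit vector $v$ and $Y=\Psi^Tv$, any $h$ lines satisfy $\sum\|Y_\nu\|^2\le2$. Separating the $h$ largest lines gives

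$$\sum_{\nu\notin H}p_\nu^2\|Y_\nu\|^2\le2/h+24/h.$$

Write $D_Z$ for entrywise multiplication by $Z$. As in (5), if $Z_H=0$ and $|Z|\le\sqrt r\,t\lambda$, then $\|\Psi D_Z\|\le t\sqrt{26r/h}$.

The set $\mathcal M=\{\Psi D_{X_{H^c}}\}$ therefore has Frobenius radius at most $1$ and operator radius at most $\rho=\sqrt{26r}/h$. By Lemma 3.1, it is covered by $\exp(CL4^k)$ balls of radius $2^{-k}\sqrt{26r/h}$.

Each level $k\le k_1$ contributes $C\sqrt{rL/s}$ to the entropy integral. By the volume bound in dimension $mn$, all finer scales together contribute at most the same amount. So we may take $\gamma=C\sqrt{rL^3/s}$, and then $\gamma^2/\rho^2\ge csL^3$. For a large constant $u$, (17) survives a union bound over all $H$.

Apply this to two maps. First, $\Psi=\Phi/\sqrt2$ gives

$$\big|\|\Phi(R\circ X_{H^c})\|^2-\|X_{H^c}\|_F^2\big|\le\delta+C\gamma.$$

Second, the map $\Psi(Z)=\delta^{-1}(\Phi^T\Phi Z_{H^c})_H$ is allowed because $13h\le s$. It gives

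$$|\langle\Phi(R\circ X_H),\Phi(R\circ X_{H^c})\rangle|\le C\delta.$$

Finally, $|\|\Phi(R\circ X_H)\|^2-\|X_H\|_F^2|\le\delta$ by hypothesis. Adding the three estimates proves the theorem. □

For problem (1), no quantitative hypothesis on $\Phi$ is needed.

**Theorem 3.3.** *Let $s\ge CrL$, and suppose that $K$ contains no nonzero matrix of term rank at most $2s$. With probability at least $1-2^{1-s^2/(4r)}$, $\ker\mathcal A$ contains no nonzero matrix of rank at most $r$. In that case (1) recovers every matrix of rank at most $r/2$.*

*Proof.* We describe a sparse low-rank matrix by sparse row and column bases, an idea from [16]. We also use Warren's bound in the form of [17]: $N_0$ polynomials of degree at most $\Delta$ in $D\le N_0$ real variables have at most $(C\Delta N_0/D)^D$ sign patterns in $\{-1,0,1\}^{N_0}$.

Suppose $Z\ne0$ has rank at most $r$ and $Y=R\circ Z\in K$. Choose rows $\alpha$ and columns $\beta$ of a largest invertible submatrix, so that

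$$Z=Z_{\cdot\beta}\,Z_{\alpha\beta}^{-1}\,Z_{\alpha\cdot}.\tag{18}$$

Delete these lines. Then delete $s-2r$ more, each time choosing a line with the most remaining nonzero entries. Let $H$ be the cross of all deleted lines, and let $T$ be the set of its entries outside $\alpha\cup\beta$.

Let $w$ be the largest number of nonzero entries on a line of $Z'=Z_{H^c}$. By the greedy choice, $Z$ has at least $(s-2r)w\ge sw/2$ nonzero entries in $T$.

Choose basis lines $\alpha',\beta'$ for $Z'$ as in (18). The set $P$ of nonzero positions of $Z'$ on these lines has size at most $2rw$. Every nonzero row of $Z'$ has a nonzero entry in $\beta'$, so there are at most $rw$ such rows. Hence $Y$ has term rank at most $s+rw$, which forces $w>s/r$. For a given $w$, there are thus at most $\exp(CrwL)$ choices of $(\alpha,\beta,H,\alpha',\beta',P)$.

Fix one choice, and condition on the signs outside $T$. The values $\theta\in\mathbb R^P$ of $Z'$ on $P$ determine, in turn:

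- $Z'$, by the analogue of (18), and hence $Y_{H^c}$;
- $Y_H$, by a fixed linear map, because $K$ has no nonzero element supported on $H$;
- $Z=R\circ Y$ on $\alpha\cup\beta$, and hence all of $Z$, by (18).

These are rational functions of $\theta$ of degree $\mathcal O(r^2)$. Multiplying numerators by denominators, we get polynomials $f_e$ of degree $\mathcal O(r^2)$ with $\operatorname{sign}f_e(\theta)=\operatorname{sign}(Y_eZ_e)$ for $e\in T$. They do not depend on the signs in $T$, and they have at most $\exp(CrwL)$ sign patterns.

The signs in $T$ must agree, on its support, with one such pattern having at least $sw/2$ nonzero entries. The total probability is therefore at most

$$\sum_{w>s/r}e^{CrwL}\,2^{-sw/2}\le\sum_{w>s/r}2^{-sw/4}\le2^{1-s^2/(4r)}.\qquad\square$$

## 4. EXAMPLES

We take $m=n$. The first two examples are applications. The last two show that some logarithmic loss is unavoidable.

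**Example 1: An SRM with an explicit downsampler.** Let $n=2^a$, index rows and columns by $\mathbb F_2^a$, and let $\mathbf F$ be the Walsh–Hadamard transform of size $n^2$. For a multiset $\Omega\subset\mathbb F_2^a$, let $\mathbf D$ keep the $M=n|\Omega|$ frequencies $(\zeta+\omega,\zeta)$, with $\zeta\in\mathbb F_2^a$ and $\omega\in\Omega$. Parseval's identity in $\zeta$ gives

$$\frac{n^2}{M}\|\mathbf{DF}\operatorname{vec}Y\|^2=\sum_\ell\|Qy_\ell\|^2,\qquad Q_{\omega i}=\frac{(-1)^{\omega\cdot i}}{\sqrt{|\Omega|}},\qquad y_\ell=(Y_{i,i+\ell})_i.$$

There are explicit $\Omega$ of size $\mathcal O(\eta^{-2}\log^2n)$ for which distinct columns of $Q$ have inner products at most $\eta$ in magnitude [18]. Proposition 2.2 then gives $\delta_s^\times\le s\eta$.

By Theorem 3.2, with high probability the SRM (3) has any prescribed constant distortion at rank $r$ with $M=\mathcal O(r^2n\log^8n)$. Only the signs are random. For polylogarithmic $r$, this count is optimal up to logarithms. The criterion of [3] cannot give it, since the kernel contains a matrix with at most $|\Omega|+1$ nonzero entries.

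**Example 2: Large ranks without an isometry assumption.** Guruswami, Lee and Razborov [19] construct explicit subspaces of $\mathbb R^n$ of codimension $o(n)$ on which $\|x\|_1^2\ge n^{1-o(1)}\|x\|^2$. Take such a subspace as $\ker Q$. By Proposition 2.2 and Corollary 3.1, the explicit map $\Phi_Q$, preceded by random signs, gives (16) with high probability for some $r=n^{1-o(1)}$. It uses $o(n^2)$ measurements.

**Example 3: The logarithm in Theorem 3.3 is necessary.** Let $q=\lfloor\frac12\log_2n\rfloor$, and let $V$ be the kernel of a $(q-1)\times n$ Vandermonde matrix with distinct nodes. Nonzero vectors in $V$ have at least $q$ nonzero entries, and every $q$-set supports one.

Let $K$ consist of the matrices whose rows and columns all lie in $V$. A nonzero element of $K$ has at least $q$ nonzero rows, each with at least $q$ nonzero entries. Its term rank is therefore at least $q$.

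Since $n\ge q2^q$, *every* sign matrix $R$ has $q$ columns that agree on the first $q$ rows. Choose nonzero $u,v\in V$ supported on these rows and columns. Then $R\circ uv^T$ has rank one and lies in $\ker\mathcal A$.

**Example 4: Theorems 3.1 and 3.2 must lose a factor $\sqrt{\log n}$.** We adapt Seginer's block example [20]. Let $q=\lfloor(\frac12\log_2n)^{1/2}\rfloor$, and let $K$ be spanned by $\lfloor n/q\rfloor$ disjoint $q\times q$ all-ones diagonal blocks.

Testing against blocks with constant entries $\pm q^{-1/2}$ shows that $\kappa_\times(K)\ge q$. If $\Phi$ is the orthogonal projection onto $K^\perp$, then $\delta_s^\times(\Phi)\le s/q$, because $s$ lines cover at most $sq$ entries of each block.

Each block of $R$ is all ones with probability at least $n^{-1/2}$, so with high probability some block is. Then $\kappa_*(R\circ K)=1$ and $\delta_1(\mathcal A)=1$. Hence neither $L^6$ nor $L^3$ can be replaced by $o(\sqrt L)$.

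## 5. CONCLUSIONS

Up to logarithmic factors, a fixed linear map preceded by random signs senses low-rank matrices as well as it senses matrices supported on few rows and columns. We proved this for uniform stable recovery by nuclear norm minimization, for restricted isometry, and for uniqueness of the minimum rank solution. The losses are $L^6$, $L^3$ and $L$, respectively. The last is optimal for bounded rank. The first two cannot be reduced below $\sqrt L$, and we have not determined their optimal values.
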